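# On deciding the existence of loop-free Skolem functions under rounding

Claude

*Autonomous unpublished manuscript*

## Abstract

A Skolem function is most useful when it is an expression, built with if-then-else from operations that a machine provides. Over the reals with exact arithmetic, it is undecidable whether such an expression exists. We show that the problem becomes decidable when operations are rounded.

The input is a first order formula over the real field, relating any number of inputs and outputs, and a finite library of definable operations that includes $1,+,-,\times,\div$. Every operation commits an adversarial relative error of at most $\varepsilon$. We decide whether, for some $\varepsilon>0$, a loop-free program of any size meets the formula on all real inputs where it can be met. If so, we synthesize one. When the formula and library depend on real parameters, we compute a quantifier-free description of the parameter values for which a program exists. The method also applies to linear integer and rational arithmetic with exact operations. There, for any finite definable library containing $1,+,-$, it decides whether finitely many terms suffice as witnesses.

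## 1 Introduction

In 1920, Skolem showed how to trade the existential quantifier in $\forall x\exists y\,\varphi(x,y)$ for a function $F$ satisfying $\varphi(x,F(x))$. Ten years later, Herbrand's theorem gave $F$ a concrete form in pure logic. If $\varphi$ is quantifier-free and the sentence is valid, then finitely many terms suffice as witnesses, and $F$ need only test which of them works. When $\varphi$ is a program specification interpreted over a fixed structure, there is no such guarantee.

Chakraborty and Akshay [6] proved that Turing machines for Skolem functions can be synthesized for all formulas over a computable structure exactly when its elementary diagram is decidable. This covers Presburger arithmetic, linear rational arithmetic and the real algebraic numbers. Their machines search through the universe, and they left open when Skolem functions can be written as terms. We study this question as a decision problem, allowing if-then-else as in Jiang's conditional terms [17]. In a decidable theory each candidate can be verified. The difficulty is to recognize that no candidate of any size works.

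Over the reals there is a second difficulty: machines round, and an expression that is correct in exact arithmetic may be useless. The closest earlier work is that of Demmel, Dumitriu and Holtz [9], surveyed in [10]. They asked for a procedure that either finds an accurate algorithm for a given polynomial or proves that none exists, possibly using a library of polynomial operations. They gave such a procedure for homogeneous integer polynomials over $\mathbb C^n$ with $+,-,\times$, and obtained partial results over the reals. They remarked that they saw no way to express the existence of an algorithm in Tarski's language.

Other work restricts the search or the specification. Tools for numerical code analyze or rewrite a given expression [8, 18], and component-based synthesis bounds the number of uses of each component [14]. Akshay et al. [2] synthesize programs in exact rational arithmetic from nonlinear specifications, with a method that is complete on subclasses. For linear arithmetic, Skolem functions are studied as circuits in [1]. Realizability is known to be decidable for affine expressions [5], and for conditional grammars when the specification is a finite set of examples [16].

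We answer the following questions.

- *Can one decide whether a real specification has a loop-free Skolem function in exact arithmetic?* No. This is a short consequence of a theorem of Denef (Proposition 3).
- *Can one decide it when operations are rounded?* Yes, for every first order specification and every finite definable library containing $1,+,-,\times,\div$. Moreover, the quantifier "there is a program" can be eliminated in the presence of real parameters (Theorem 2). This is our main result.
- *What prevents a program from existing?* A program may be unable to produce a required order of magnitude, or unable to tell apart inputs that need different outputs. We combine these two obstacles into a necessary and sufficient condition (Theorem 5).
- *What else can be computed about such libraries?* We compute the best accuracy attainable for a definable function, and decide whether two libraries realize the same specifications (Section 8).
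- *What about linear arithmetic?* Over $\mathbb Z$ and $\mathbb Q$, for any finite definable library containing $1,+,-$, we decide whether finitely many terms suffice as witnesses (Theorem 14).

We use the rounding model of [9], in which inputs are exact reals and errors are adversarial. It has no overflow or underflow, and a negative answer does not exclude programs that exploit the bit representation of floating-point numbers. Our problem differs from the one formally posed in [9] in two respects: we require division, and we fix the specification, including its tolerance, before choosing the program. For general specifications, the opposite order is undecidable (Proposition 3).

## 2 Preliminaries

Until Section 9, formulas are first order formulas over $\{+,-,\times,<,0,1\}$ unless stated otherwise. Letters such as $x,y,a,b$ may denote tuples. We write $a\approx_\eta b$ if $|a_i-b_i|\le\eta|b_i|$ for all $i$.

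A *specification* is a formula $\varphi(x,y)$ with $n$ inputs $x$ and $m$ outputs $y$. It may contain quantifiers. Replacing $\varphi$ by $(\exists y\,\varphi)\Rightarrow\varphi$ does not change the Skolem functions for $y$. We therefore assume that specifications are *total*, meaning that $\mathbb R\models\forall x\exists y\,\varphi$.

**Programs.** A *library* $L$ is a finite set of total real functions, each given by a formula for its graph. It is *arithmetic* if it contains $L_0=\{1,+,-,\times,\div\}$, where $u\div0=0$. The formulas for $\varphi$ and $L$ may contain a tuple $\lambda$ of real *parameters*. The library formulas must then define total functions for every $\lambda$. Parameters are not inputs of the program.

An *$L$-program* is a finite tree with three kinds of nodes:

- an assignment $r:=g(o_1,\dots,o_j)$ to a fresh register $r$, where $g\in L$;
- a three-way branch on the sign of a register;
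- a leaf that returns $m$ operands.

An *operand* is $0$, an input, an earlier register, or the negative of one of these. In an *$\varepsilon$-run*, each assignment stores its exact result multiplied by $1+\delta$, with an arbitrary new $\delta\in[-\varepsilon,\varepsilon]$. We always take $\varepsilon\le1/2$. Rounding then preserves signs, so two operands can be compared exactly by subtracting them.

A program *realizes $\varphi$ at precision $\varepsilon$* if every $\varepsilon$-run on every $x\in\mathbb R^n$ returns some $y$ with $\varphi(x,y)$. For a given program, this is a first order statement. A program *realizes* $\varphi$ if it does so at some precision $\varepsilon>0$, and $\varphi$ is then *$L$-realizable*. At precision $0$, a program is just a conditional term.

**Orders of magnitude.** Let $K$ be a real closed field properly containing $\mathbb R$, and let $O$ be the ring of elements bounded in absolute value by a real number. Each $a\in O$ differs by an infinitesimal from a unique real $\operatorname{st}(a)$. Let $v:K^\times\to D$ be the valuation with ring $O$. Thus $v(ab)=v(a)+v(b)$, and $v(a)>0$ means that $a$ is infinitesimal. The value group $D$ is a nontrivial divisible ordered abelian group. Every such group arises in this way, from its field of Hahn series over $\mathbb R$.

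For a subgroup $\Gamma\le D$, put $K_\Gamma=\{a\in K^\times:v(a)\in\Gamma\}$. The *rank* of $\Gamma$ is the dimension of its $\mathbb Q$-span. We write $a\approx b$ if $a\approx_\eta b$ for every real $\eta>0$. This is an equivalence relation, under which $0$ is equivalent only to itself.

**Model theory.** We use the following known results.

- **(F1)** Real closed fields admit effective quantifier elimination [21]. In particular, statements with real parameters transfer between $\mathbb R$ and $K$. Nonempty bounded definable subsets of $K$ have suprema, continuous definable functions have the intermediate value property, and the discontinuities of a definable function form a set with empty interior [4].
- **(F2)** Real closed fields with a proper convex subring $O$ admit quantifier elimination once the relation $a\in bO$ is added to the vocabulary [7]. The elimination is effective because the theory is recursively axiomatized.
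- **(F3)** The theories of $(\mathbb Q,+,<)$ and $(\mathbb R,+,<,\mathbb Z)$ are decidable [22]. So is the theory of the class of divisible abelian groups [20].
- **(F4)** An $\aleph_1$-saturated abelian group $A$ is pure-injective [12]. Hence it is a direct summand of every abelian group $B\supseteq A$ for which $B/A$ is torsion-free.
- **(F5)** Consider lexicographic products of $l$ ordered abelian groups, each with a distinguished subgroup. Given $l$, a sentence about the product can be effectively rewritten as a Boolean combination of sentences about the individual factors [13].

**Lemma 1.** *If a formula $\theta$ with parameters in $K$ holds at every $a'\approx a$, then for some real $\varepsilon>0$ it holds at every $a'\approx_\varepsilon a$.*

*Proof.* The set of $t\in(0,1]$ such that $\theta$ holds at every $a'\approx_t a$ is a definable initial segment containing all positive infinitesimals. Its supremum is not infinitesimal, since otherwise twice the supremum would belong to it. ∎

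## 3 An illustrative example

Suppose that we want results with a relative error of at most one percent, using $L_0$.

For $\sqrt{x_1^2+x_2^2}$ this is easy. After some comparisons, assume that $0\le x_2\le x_1$ and $x_1\ne0$. We return $x_1p(x_2/x_1)$, where $p$ is a rational polynomial that approximates $\sqrt{1+u^2}$ on $[0,1]$.

For $\sqrt x$ it is impossible. A correct program would remain correct on a positive infinitesimal $t\in K$. The adversary can round so that all nonzero registers have valuations in $\mathbb Z\,v(t)$, whereas the answer must have valuation $v(t)/2$. Adding square roots to the library enlarges this group to $\mathbb Z[\frac12]\,v(t)$. Cube roots are still impossible, but the specification $x\ge2\Rightarrow x^{33}\le y^{100}\le x^{34}$ can now be met by computing $x^{43/128}$. Thus the existence of a program depends on whether a subgroup meets a region described by linear inequalities.

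For $x_1+x_2+x_3$ the task is also impossible [9], for a different reason. The adversary can make the runs on $(1,2,-3)$ and $(1,2,-3+t)$ store identical values, although only the first sum is zero.

With a general library, the two obstacles interact. An operation may reveal the sum of three arguments only when its fourth argument has a particular magnitude. That sum may supply a new magnitude, which makes another operation useful, and so on. We will avoid following this process step by step. Instead, we quantify over all subgroups that are closed under it.

## 4 Problem statement

We consider three problems for a specification $\varphi$ and an arithmetic library $L$.

1. In the absence of parameters, is $\varphi$ $L$-realizable?
2. If it is, can we find a program and a precision $\varepsilon$ at which it is correct?
3. In the presence of parameters, for which real values of $\lambda$ is $\varphi$ $L$-realizable?

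No bound is placed on the size of the program. In the third problem, both the program and $\varepsilon$ may depend on $\lambda$.

**Theorem 2.** *Given a specification $\varphi$ and an arithmetic library $L$ with parameters $\lambda$, one can compute a quantifier-free formula that holds for exactly those real $\lambda$ at which $\varphi$ is $L$-realizable. In particular, realizability without parameters is decidable. In every positive instance without parameters, one can compute a program and a rational precision $\varepsilon>0$ at which it realizes $\varphi$.*

We prove this in Sections 6 and 7, after showing that two nearby problems are undecidable.

## 5 Hardness of the exact problem

**Proposition 3.** *The following are undecidable, even with one input:*

1. *whether some $L_0$-program realizes a given specification at precision $0$;*
2. *whether a single $L_0$-program realizes a given parametrized specification $\varphi_\eta$ for all $\eta>0$, at a precision that may depend on $\eta$.*

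*Proof.* Denef [11] proved that it is undecidable whether an equation $P(T,y)=0$, with $P\in\mathbb Z[T,y]$, has a solution $y$ in $\mathbb Q(T)$. Given $P$, let $\varphi_\eta$ be the following formula, with input $x$ and outputs $s,w,y$:
$$0\le x\le1\ \Rightarrow\ \big(|w^2-s^3+2|\le\eta\ \wedge\ |P(x+s,y)|\le\eta\big).$$

Suppose that a solution $y(T)$ exists. The elliptic curve $w^2=s^3-2$ has infinitely many rational points, and its real points form a circle group. Hence it has rational points with arbitrarily large $s$. Choose one for which no denominator of $y(T)$ vanishes on $[s,s+1]$. The program that computes $s$, $w$ and $y(x+s)$ realizes $\varphi_0$ at precision $0$, so $\varphi_0$ is total. By uniform continuity, the same program realizes every $\varphi_\eta$ with $\eta>0$.

Conversely, suppose that $\varphi_0$ is total and that a program as in (1) or (2) exists. Its error-free run satisfies $\varphi_0$. On a transcendental $x\in[0,1]$, its outputs lie in $\mathbb Q(x)$. An elliptic curve has no nonconstant point over $\mathbb Q(x)$, so $s\in\mathbb Q$. Taking $T=x+s$ gives a solution in $\mathbb Q(T)$.

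Totality of $\varphi_0$ is decidable by (F1). Hence a procedure for either problem would decide Denef's problem. ∎

## 6 Necessary and sufficient condition for realizability

Fix $\varphi$, an arithmetic library $L$, and real values for $\lambda$. Let $k$ be the largest arity in $L$. Take tuples of variables $z$ and $w$ of lengths $m$ and $k$.

A *query* $q(x,z,w)$ is a single operation of $L$ applied to arguments chosen from $0,\pm x_i,\pm z_i,\pm w_i$. An *output pattern* $\pi(x,z)$ is an $m$-tuple chosen from $0,\pm x_i,\pm z_i$. There are finitely many queries and output patterns. The variables $z$ stand for candidate outputs, and $w$ for auxiliary registers.

A function $f$ is *stable* at $r\in(K^\times)^s$ if $f(r')\approx f(r)$ for every $r'\approx r$. Suppose $f$ is also definable with parameters in $K$. Then, by Lemma 1, for every real $\eta>0$ there is a real $\varepsilon>0$ such that
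$$r'\approx_\varepsilon r\ \Rightarrow\ f(r')\approx_\eta f(r).\tag{1}$$

**Definition 4.** Let $x\in K^n$ and $\Gamma\le D$.

- $\Gamma$ is *closed at $x$* if $q(x,a,b)\in K_\Gamma\cup\{0\}$ whenever $q$ is a query, $(a,b)\in K_\Gamma^{m+k}$, and $q(x,\cdot)$ is stable at $(a,b)$.
- Let $a\in K_\Gamma^m$. We say that $(x',a')$ *mimics* $(x,a)$ if $a'\approx a$ and the following holds. For every query $q$ and every $b\in K_\Gamma^k$ such that $q(x,\cdot)$ is stable at $(a,b)$, there is $b'\approx b$ with $q(x',a',b')\approx q(x,a,b)$.
- $\Gamma$ *solves* $x$ if there are $a\in K_\Gamma^m$ and an output pattern $\pi$ such that $\varphi(x',\pi(x',a'))$ holds for every $(x',a')$ that mimics $(x,a)$.

Let $\sigma$ be the statement: *for every $x\in K^n$, if $\Gamma$ is closed at $x$, then $\Gamma$ solves $x$.* This is a first order statement about the ordered field $K$ with predicates for $O$ and $K_\Gamma$, and it can be computed from $\varphi$ and $L$.

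Fix a $(2^{\aleph_0})^+$-saturated real closed field $\mathbb K\supset\mathbb R$.

**Theorem 5.** *For an arithmetic library $L$, the following are equivalent.*

1. *$\varphi$ is $L$-realizable.*
2. *$\sigma$ holds for every real closed $K\supsetneq\mathbb R$ and every subgroup $\Gamma$ of its value group.*
3. *$\sigma$ holds for $K=\mathbb K$ and every subgroup $\Gamma$ of finite rank.*

Clearly (2) implies (3). We prove the other two implications in turn.

### 6.1 Generic rounding

The adversary's strategy is to avoid cancellation. Let $u$ be a finite tuple in $K$. Call $r\in(K^\times)^s$ *generic over $u$* if every nonzero polynomial $A=\sum_\mu A_\mu Z^\mu$ over $\mathbb Q(\lambda,u)$ satisfies
$$A(r)\ne0\quad\text{and}\quad v(A(r))=\min_{A_\mu\ne0}v(A_\mu r^\mu).$$
Subtuples of generic tuples are generic. If $r$ is generic over $u$ and $r'$ is generic over $(u,r)$, then $(r,r')$ is generic over $u$, as one sees by collecting the powers of $r'$.

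**Lemma 6.** *Let $f$ be a total function definable using only the parameters $\lambda$.*

1. *For every $e\in(K^\times)^s$ and real $\varepsilon>0$, some $r\approx_\varepsilon e$ is generic over $u$.*
2. *If $r$ is generic over $u$, then $f(u,\cdot)$ is stable at $r$.*
3. *There is a finite $S\subseteq D$, depending on $f$ and $u$, with the following property. If $f(u,\cdot)$ is stable and nonzero at $r$, then $v(f(u,r))$ lies in the $\mathbb Q$-span of $S$ and the $v(r_i)$.*

*Proof.* (1) It suffices to treat $s=1$. The field $F=\mathbb Q(\lambda,u,e)$ is countable. Choose a real $c$ within $\varepsilon$ of $1$ that is transcendental over $\operatorname{st}(F\cap O)$. Given $A=\sum_jA_jZ^j$, divide $A(ce)$ by a nonzero term $A_je^j$ of least valuation. The standard part of the quotient is a nonzero polynomial over $\operatorname{st}(F\cap O)$ evaluated at $c$. It is therefore nonzero, and $ce$ is generic.

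(2) For $r'\approx r$, the difference $A(r')-A(r)$ is a sum of infinitesimal multiples of the terms $A_\mu r^\mu$. By genericity, $A(r')\approx A(r)$ for every polynomial $A$ over $\mathbb Q(\lambda,u)$. By (F1), $r'$ and $r$ satisfy the same formulas over this field. This settles the case $f(u,r)=0$, so suppose that $e=f(u,r)\ne0$.

A set with empty interior that is definable over $\mathbb Q(\lambda,u)$ lies in the zero set of a nonzero polynomial over that field. Applying this to the discontinuities shows that $f(u,\cdot)$ is continuous at every $r'\approx r$. Applying it to the graph gives an identity
$$\sum_i B_i(Z)\,f(u,Z)^i=0,\tag{2}$$
where the $B_i$ are polynomials over $\mathbb Q(\lambda,u)$, not all zero.

Divide $\sum_iB_i(r)e^iT^i$ by a nonzero coefficient of least valuation and take standard parts. This gives a nonzero real polynomial $p(T)$. If $r'\approx r$ and $f(u,r')=ce$ with $c$ real, then $p(c)=0$, because $B_i(r')\approx B_i(r)$.

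Now suppose that $f(u,r')\not\approx e$ for some $r'\approx r$. Every point of the segment from $r$ to $r'$ is $\approx r$. By the intermediate value property, $f(u,\cdot)/e$ takes infinitely many real values on this segment. They would all be roots of $p$, a contradiction.

(3) Let $S$ consist of the valuations of the nonzero coefficients of the $B_i$ in identity (2), which do not depend on $r$. By implication (1) and part 1, we can move $r$ to a generic tuple without changing $v(f(u,r))$ or any $v(r_i)$. At this tuple, the sum in (2) vanishes but has a nonzero term. Hence two nonzero terms have the same valuation, and
$$(i-j)\,v(f(u,r))=v(B_j(r))-v(B_i(r))$$
for some $i\ne j$. By genericity, the right side lies in the required span. ∎

*Proof of Theorem 5, (1) ⇒ (2).* Suppose a program realizes $\varphi$ at a real precision $\varepsilon\in(0,\frac12]$. By (F1), it does so over $K$ as well. Prefix it with $m+k$ assignments of the constant $1$, so that we always have enough nonzero registers to fill the arguments of a query. Put $\tau=\varepsilon/5$, and let $\Gamma$ be closed at $x$.

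Run the program on $x$. Whenever an exact result $e_i$ is nonzero, store a value $r_i\approx_\tau e_i$ that is generic over $x$ and the earlier registers. The tuple of nonzero registers is then generic over $x$.

All these registers lie in $K_\Gamma$. This is clear for the first $m+k$. Each later exact result is the value of a query at $x$ and distinct earlier nonzero registers, with zero registers replaced by the operand $0$. The query is stable there by Lemma 6(2), so closedness applies.

At the end, list the nonzero registers as $(a,b)$, where $a$ consists of $m$ of them and includes all that are returned. The output is $\pi(x,a)$ for some output pattern $\pi$. Each exact result has the form $e_i=q_i(x,a,b)$, where $q_i$ is a query applied to $x$, $a$ and $k$ entries of $b$.

Let $(x',a')$ mimic $(x,a)$. We construct an $\varepsilon$-run on $x'$ that returns $\pi(x',a')$. By Lemma 6 and implication (1), there is $\tilde b\approx_\tau b$, generic over $(x,a,x',a')$, such that
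$$q_i(x,a,\tilde b)\approx_\tau e_i\qquad\text{for all }i.$$
The tuple $(a,\tilde b)$ has entries in $K_\Gamma$ and is generic over $x$. Thus $q_i(x,\cdot)$ is stable at it. By mimicry, for each $i$ there is $b'\approx\tilde b$ with $q_i(x',a',b')\approx q_i(x,a,\tilde b)$. Moreover, $q_i(x',a',\cdot)$ is stable at $\tilde b$, since $\tilde b$ is generic over $(x',a')$. Consequently,
$$e_i':=q_i(x',a',\tilde b)\ \approx\ q_i(x,a,\tilde b)\ \approx_\tau\ e_i.$$

Define new register values $r_i'$ by replacing $(a,b)$ with $(a',\tilde b)$ and keeping the zero registers. If $e_i=0$, then $e_i'=r_i'=0$. Otherwise, up to an infinitesimal,
$$\frac{r_i'}{e_i'}=\frac{r_i'}{r_i}\cdot\frac{r_i}{e_i}\cdot\frac{e_i}{e_i'}$$
lies between $(1-\tau)^2/(1+\tau)\ge1-3\tau$ and $(1+\tau)^2/(1-\tau)\le1+4\tau$. Hence every $r_i'$ is a legal rounding of $e_i'$.

No sign has changed, so these values form an $\varepsilon$-run on $x'$ along the same path. It returns $\pi(x',a')$, which must therefore satisfy $\varphi$. Thus $\Gamma$ solves $x$. ∎

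### 6.2 Building a program

From now until the end of this section, $K=\mathbb K$. An intersection of subgroups closed at $x$ is closed at $x$, so there is a least one, $\Gamma_x$. It has finite rank. Indeed, the $\mathbb Q$-span of the sets given by Lemma 6(3), one for each query, is closed at $x$.

The first lemma lets us produce the magnitudes in $\Gamma_x$. Call $e\in K^\times$ *reachable from $x$* if, for every real $\eta>0$, there are a sequence of assignments and a real $\varepsilon>0$ such that the last register is $\approx_\eta e$ in every $\varepsilon$-run on $x$.

**Lemma 7.** *Every element of $K_{\Gamma_x}$ is reachable from $x$.*

*Proof.* Since $L$ is arithmetic, the reachable elements form a multiplicative group containing $\mathbb Q^\times$. Every element of valuation $0$ can be approximated by rationals to any positive real relative accuracy, so it is reachable too. The reachable elements therefore form $K_\Delta$ for some subgroup $\Delta\le D$. By implication (1), a nonzero value of a query that is stable at a reachable tuple is reachable. Thus $\Delta$ is closed at $x$, and $\Gamma_x\subseteq\Delta$. ∎

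On another input, the same assignments may produce unrelated values. The second lemma lets a program check that its registers are suitable, whatever the input.

**Lemma 8.** *Let $e\in(K^\times)^s$, and let $\theta$ be a formula with real parameters that holds at every $e'\approx e$. There are an $L_0$-program whose leaves accept or reject, and a real $\varepsilon>0$, such that:*

- *if some $\varepsilon$-run accepts $u\in K^s$, then $\theta(u)$ holds;*
- *every $\varepsilon$-run accepts every $u\approx_\varepsilon e$.*

*Proof.* Put $\operatorname{st}(a)=\infty$ for positive infinite $a$. Consider the following conditions on $u$:

- $u_i$ has the same sign as $e_i$, for each $i$;
- $|u^\mu|<\rho$, for each $\mu\in\mathbb Z^s$ and rational $\rho>\operatorname{st}|e^\mu|$.

We claim that together they imply $\theta(u)$. Suppose that $u$ satisfies them. Using both $\mu$ and $-\mu$, we get $\operatorname{st}|u^\mu|=\operatorname{st}|e^\mu|$ for every $\mu$.

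The group generated by the $v(e_i)$ is free abelian. Choose monomials $t_j=|e^{\mu_j}|$ whose valuations form a basis, and put $t_j'=|u^{\mu_j}|$. There are nonzero reals $c_i$ and integer vectors $\nu_i$ with $e_i\approx c_it^{\nu_i}$. By the equality of signs and standard parts, also $u_i\approx c_i(t')^{\nu_i}$.

Every nontrivial Laurent monomial in $t$ is infinite or infinitesimal, and the corresponding monomial in $t'$ is of the same kind. Hence every nonzero real polynomial has the same dominant term at $t$ and at $t'$, and so the same sign. By (F1), $t$ and $t'$ satisfy the same formulas with real parameters.

By Lemma 1, for some real $\eta>0$ the tuple $t$ satisfies the formula saying that $\theta$ holds at every point $\approx_\eta(c_it^{\nu_i})_i$. Therefore $t'$ satisfies it too, which gives $\theta(u)$. This proves the claim.

By saturation, finitely many of the conditions imply $\theta(u)$. Our program first checks all the signs. For each of the remaining conditions $|u^\mu|<\rho$, choose a rational $\rho'$ with $\operatorname{st}|e^\mu|<\rho'<\rho$. The program computes $|u^\mu|$ and $\rho'$, and checks that the first computed value is smaller.

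These computations use only products, quotients and sums of positive numbers. Their relative errors therefore tend to $0$ with $\varepsilon$, uniformly in $u$. For small real $\varepsilon$, the check passes only if $|u^\mu|<\rho$, and always passes if $u\approx_\varepsilon e$. ∎

*Proof of Theorem 5, (3) ⇒ (1).* For each $x\in K^n$, we construct a program $P_x$ that is allowed to give up, and a rational $\varepsilon_x>0$, with two properties:

- **(a)** On every input, every $\varepsilon_x$-run either gives up or returns a correct output.
- **(b)** On input $x$, no $\varepsilon_x$-run gives up.

Put $\Gamma=\Gamma_x$. By assumption, $\Gamma$ solves $x$, say with $a$ and $\pi$.

*Finitely many queries suffice.* Since $\Gamma$ is countable, $K_\Gamma^k$ has at most $2^{\aleph_0}$ classes under $\approx$. Choose a representative of each. For every rational $\eta\in(0,1)$, consider the following conditions on $(x',a')$:
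$$a'\approx_\eta a,\qquad\qquad\exists b'\,\big(b'\approx_\eta b\ \wedge\ q(x',a',b')\approx_\eta q(x,a,b)\big).$$
Here $q$ ranges over the queries, and $b$ over the representatives for which $q(x,\cdot)$ is stable at $(a,b)$.

If all these conditions hold, saturation provides, for each $q$ and $b$, one $b'$ that works for all $\eta$. Hence $(x',a')$ mimics $(x,a)$, and $\varphi(x',\pi(x',a'))$ holds. By saturation again, finitely many of the conditions already imply $\varphi(x',\pi(x',a'))$. We may assume that they share one $\eta$. Let them involve $(q_1,b_1),\dots,(q_p,b_p)$, and put $c_j=q_j(x,a,b_j)$.

Let $e$ be the tuple consisting of $a$, the $b_j$ and the nonzero $c_j$. Let $e'$ be a corresponding tuple of variables $a',b_j',c_j'$, and read $c_j'$ as the constant $0$ when $c_j=0$. Define
$$\theta(e')\ \equiv\ \forall x'\Big(\bigwedge_{j=1}^p q_j(x',a',b_j')\approx_{\eta/2}c_j'\ \Rightarrow\ \varphi(x',\pi(x',a'))\Big).$$
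The only parameters of $\theta$ are the reals $\lambda$. By the choice of the finitely many conditions, $\theta$ holds at every $e'\approx e$. Thus Lemma 8 applies.

*The program $P_x$.* On input $x'$, the program does the following.

1. It runs the assignments given by Lemma 7 for the entries of $a,b_1,\dots,b_p$, obtaining registers $\hat a,\hat b_1,\dots,\hat b_p$.
2. It executes $\hat c_j:=q_j(x',\hat a,\hat b_j)$ for each $j$. It gives up if $\hat c_j\ne0$ for some $j$ with $c_j=0$.
3. It runs the program of Lemma 8 on the tuple $\hat e$ of registers corresponding to $e$. If that program accepts, it returns $\pi(x',\hat a)$. Otherwise it gives up.

Take $\varepsilon_x\le\eta/4$ and no larger than the precision given by Lemma 8. If a run returns an output, then $\theta(\hat e)$ holds. The exact results in step 2 satisfy $q_j(x',\hat a,\hat b_j)\approx_{\eta/2}\hat c_j$. Hence the output is correct, which proves (a).

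On input $x$, Lemma 7 lets us make $\hat a$ and the $\hat b_j$ relatively as close to $a$ and the $b_j$ as any positive real tolerance requires. By stability and implication (1), the same is true of the $\hat c_j$. In particular, $\hat c_j=0$ when $c_j=0$. So (b) holds if the assignments in step 1 are accurate enough and $\varepsilon_x$ is small enough. These choices do not affect (a).

*Combining the programs.* Let $U_x$ be the set of inputs on which no $\varepsilon_x$-run of $P_x$ gives up. It contains $x$ and is definable using only $\lambda$. There are countably many such sets, and they cover $K^n$. By saturation, finitely many of them cover $K^n$.

Run the corresponding programs one after another, passing to the next whenever one gives up, and use the least of their precisions. By (b), one of them returns an output, so the final leaves that give up are never reached and may be labelled arbitrarily. By (a), the output is correct. In particular, the combined program realizes $\varphi$ over $\mathbb R$. ∎

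## 7 Deciding the condition

A *pair* is a structure $(D,\Gamma)$ in which $D$ is a nontrivial divisible ordered abelian group and $\Gamma$ is a subgroup, named by a predicate. We first translate $\sigma$ into the vocabulary of pairs. This is a relative quantifier elimination in the tradition of Ax and Kochen [3], which we derive from (F2). In the next lemma and its application, we use the convention $v(0)=0$.

**Lemma 9.** *Let $\chi(u)$ be a formula of ordered fields with predicates for $O$ and $K_\Gamma$. One can compute a Boolean combination of sign conditions on integer polynomials in $u$ and of statements*
$$(D,\Gamma)\models\psi\big(v(P_1(u)),\dots,v(P_s(u))\big),\qquad P_i\in\mathbb Z[u],$$
*that is equivalent to $\chi(u)$ for all $K$ and $\Gamma$.*

*Proof.* Atomic formulas have this form. Using disjunctive normal form, it remains to treat
$$\exists z\,\big(\alpha(u,z)\wedge\psi(v(P_1(u,z)),\dots,v(P_s(u,z)))\big),$$
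where $\alpha$ is a conjunction of sign conditions. This is equivalent to $\exists d\in D^s\,(\psi(d)\wedge\beta(u,d))$, where
$$\beta(u,d)\ \equiv\ \exists z\,\Big(\alpha(u,z)\wedge\bigwedge_iv(P_i(u,z))=d_i\Big).$$

The formula $\beta$ does not mention $\Gamma$. By (F2), for positive $e\in K^s$, the statement $\beta(u,v(e))$ is effectively equivalent to a Boolean combination of sign conditions on polynomials $A(u,e)$ and conditions $A(u,e)\in B(u,e)O$. To evaluate $\beta(u,d)$, we may use any positive $e$ with $v(e)=d$.

Write each of these finitely many polynomials as $A=\sum_\mu A_\mu(u)e^\mu$. We can choose $e$ so that, whenever some $A_\mu(u)$ is nonzero:

- $A(u,e)$ is nonzero, and its valuation is the minimum of $v(A_\mu(u))+\mu\cdot d$ over the nonzero coefficients;
- its sign is that of $A_\mu(u)$ for the lexicographically greatest $\mu$ attaining the minimum.

To see this, start with any positive $e$ of valuation $d$ and multiply its entries by positive reals $c_i$. After dividing $A$ by a fixed positive element whose valuation is that minimum, its standard part is a nonzero real polynomial in $c$. For $c_1\gg\dots\gg c_s\gg1$, the lexicographically greatest term of this polynomial dominates.

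Thus, after a case distinction on the signs of the $A_\mu(u)$, the statement $\beta(u,d)$ becomes a Boolean combination of linear inequalities in $d$ and the $v(A_\mu(u))$. In each case, $\exists d\,(\psi\wedge\beta)$ is a formula of pairs applied to these valuations. ∎

We next show that counterexamples of finite rank can be detected. The argument uses classical tools from the theory of ordered abelian groups [15, 19].

For nonzero $d\in D$, let $C_d^+$ be the least convex subgroup containing $d$, and $C_d^-$ the greatest one omitting it. Call $D$ *full* if every ordered group $C_d^+/C_d^-$ is isomorphic to $\mathbb R$. The value group of $\mathbb K$ is full. Indeed, for positive infinite $t$ and real $\rho$, saturation gives an element lying between $t^q$ and $t^{q'}$ for all rationals $q<\rho<q'$.

**Lemma 10.** *There is a procedure that, given a sentence $\psi$ about pairs, answers "yes" if $\psi$ holds in all pairs, and answers "no" if $\psi$ fails in some pair with $D$ full and $\Gamma$ of finite rank. Nothing is required of it in other cases.*

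*Proof.* The sentences true in all pairs are recursively enumerable by the completeness theorem. It therefore suffices to find a class of pairs whose satisfiable sentences are recursively enumerable and which contains, up to elementary equivalence, every pair with $D$ full and $\Gamma$ of finite rank. We then search in parallel for a proof of $\psi$ and for a model of $\neg\psi$ in this class.

Call a pair $(E,G)$ *dense* if $E\subseteq\mathbb R$ and $G$ is dense in $E$. Call a pair *basic* if it is $(\mathbb Q,0)$, $(\mathbb R,\mathbb Z)$, or dense. Our class consists of the finite lexicographic products of basic pairs.

*Step 1: decomposition.* Let $D$ be full and let $\Gamma$ have finite rank. Nonzero elements $\gamma$ with distinct groups $C_\gamma^+$ are linearly independent. Hence the groups $C_\gamma^\pm$ for nonzero $\gamma\in\Gamma$, together with $0$ and $D$, form a finite chain
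$$0=C_0\subsetneq C_1\subsetneq\dots\subsetneq C_l=D.$$
Put $\Gamma_i=\Gamma\cap C_i$, and consider the quotient pair $(C_i/C_{i-1},\,\Gamma_i/\Gamma_{i-1})$. If its subgroup is zero, it is elementarily equivalent to $(\mathbb Q,0)$. Otherwise its ambient group is isomorphic to $\mathbb R$, and its subgroup is cyclic or dense. In each case it is elementarily equivalent to a basic pair.

Pass to an $\aleph_1$-saturated elementary extension of $(D,\Gamma,C_1,\dots,C_l)$, keeping the notation. The theories of the quotient pairs do not change. Now $\Gamma_{i-1}$ is $\aleph_1$-saturated and $\Gamma_i/\Gamma_{i-1}$ is torsion-free. By (F4), $\Gamma_i=\Gamma_{i-1}\oplus G_i$ for some subgroup $G_i$.

The $\mathbb Q$-span of $G_i$ meets $C_{i-1}$ only in $0$. Extend it to a $\mathbb Q$-subspace $E_i$ with $C_i=C_{i-1}\oplus E_i$. Then $(D,\Gamma)$ is the lexicographic product of the pairs $(E_i,G_i)$, and these are isomorphic to the quotient pairs. By (F5), the original pair is elementarily equivalent to a product of basic pairs.

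*Step 2: dense pairs.* We claim that, uniformly over dense pairs, every formula in variables $u$ is effectively equivalent to a Boolean combination of linear inequalities and statements
$$E/G\models\vartheta(u_1/M+G,\dots,u_s/M+G),$$
where $M$ is a positive integer and $\vartheta$ is a formula of abelian groups. Atomic formulas have this form, and $M$ can always be replaced by a multiple.

It suffices to eliminate $\exists z$ from $\alpha(z,u)\wedge\vartheta(z/M+G,\,u/M+G)$, where $\alpha$ is a conjunction of linear equations and strict inequalities. If an equation involves $z$ with nonzero coefficient, solve it, substitute, and enlarge $M$. Otherwise $\alpha$ restricts $z$ to an open interval, possibly empty. Since $G$ is dense, $z/M+G$ takes every value in $E/G$ on any nonempty open interval. The formula is therefore equivalent to
$$(\exists z\,\alpha)\ \wedge\ E/G\models\exists\zeta\,\vartheta(\zeta,\,u/M+G).$$
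Fourier–Motzkin elimination handles the first conjunct. This proves the claim.

In particular, a sentence about dense pairs translates into a sentence about the divisible group $E/G$. Every countable divisible abelian group occurs as such a quotient. Indeed, it is a direct sum of groups $\mathbb Q/0$ and $\mathbb Q/\mathbb Z_{(p)}$, where $\mathbb Z_{(p)}$ consists of the rationals with denominator prime to $p$. Add a summand $\mathbb Q/\mathbb Q$ to ensure density, and embed the direct sum of the copies of $\mathbb Q$ in $\mathbb R$. By (F3) and the Löwenheim–Skolem theorem, satisfiability in dense pairs is decidable.

*Step 3: products.* By Step 2 and (F3), satisfiability in basic pairs is decidable. For each $l$, use (F5) to rewrite a sentence about an $l$-fold product as a disjunction of conjunctions, each conjunction imposing one sentence on each factor. This decides satisfiability in $l$-fold products of basic pairs. Searching over $l$ gives the required enumeration. ∎

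*Proof of Theorem 2.* Apply Lemma 9 to $\sigma$, with $\lambda$ as its free variables. For real $\lambda$, all the valuations $v(P(\lambda))$ are $0$. After a case distinction on signs, we obtain quantifier-free formulas $\alpha_1(\lambda),\dots,\alpha_s(\lambda)$ that partition the parameter space, and sentences $\psi_1,\dots,\psi_s$ about pairs. Whenever $\alpha_j(\lambda)$ holds, $\sigma$ is equivalent to $(D,\Gamma)\models\psi_j$ for all $K$ and $\Gamma$. Discard the unsatisfiable $\alpha_j$ using (F1).

Consider a remaining $j$ and any real $\lambda$ satisfying $\alpha_j$. If $\varphi$ is $L$-realizable at $\lambda$, then $\psi_j$ holds in all pairs by Theorem 5(2), since every $D$ occurs as a value group. If it is not, then $\psi_j$ fails in a pair with $D$ full and $\Gamma$ of finite rank, by Theorem 5(3).

The procedure of Lemma 10 therefore halts on $\psi_j$, and its answer is correct for every $\lambda$ satisfying $\alpha_j$. We output the disjunction of those $\alpha_j$ for which it answers "yes".

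Finally, in a positive instance without parameters, enumerate all programs and rational precisions, and test each combination using (F1). This search terminates. ∎

## 8 Applications

We first confirm the negative claims of Section 3. Let $t$ be a positive infinitesimal. A sum of two operands is unstable if they nearly cancel and one of them is a register that can be varied independently of the other. It follows that $\mathbb Z\,v(t)$ is closed at $t$ for $L_0$, and that $\mathbb Z[\frac12]\,v(t)$ is closed at $t$ once $\sqrt{|u|}$ is added. Since $(t,a)$ always mimics itself, Theorem 5 rules out square roots in the first case and cube roots in the second.

For the same reason, with $L_0$ the zero subgroup is closed at $x=(1,2,-3)$, and $(x',a)$ mimics $(x,a)$ for $x'=(1,2,-3+t)$. The only output pattern that approximates the sum at $x$ is $0$, and it fails at $x'$.

The parameters in Theorem 2 let us answer questions about infinitely many synthesis problems at once. In the following corollaries, the given functions, domains, specifications and libraries are definable without parameters.

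**Corollary 11.** *Let $f$ be a function on a domain $X\subseteq\mathbb R^n$, and let $L$ be an arithmetic library. The infimum of the $\eta>0$ for which $x\in X\Rightarrow y\approx_\eta f(x)$ is $L$-realizable is a real algebraic number. One can compute it and decide whether it is attained. In particular, one can decide whether $f$ can be evaluated to every relative accuracy, with a program that may depend on the accuracy.*

*Proof.* Apply Theorem 2 with $\eta$ as the parameter. The resulting set is nonempty, since returning $0$ attains $\eta=1$. Then use (F1). ∎

The same argument applies to any error measure expressible in first order logic, such as normwise or backward error.

**Corollary 12.** *Given arithmetic libraries $L$ and $L'$, one can decide whether every $L'$-realizable specification is $L$-realizable.*

*Proof.* We claim that this holds exactly when $y\approx_\eta g(x)$ is $L$-realizable for all $g\in L'$ and all rational $\eta>0$. That condition is decidable by Corollary 11. It is necessary because these specifications are $L'$-realizable.

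Conversely, suppose an $L'$-program realizes $\varphi$ at precision $\varepsilon$. Replace each assignment by an $L$-program that evaluates its operation with relative error at most $\varepsilon$. Every sufficiently precise run of the resulting program simulates an $\varepsilon$-run of the original one. ∎

Demmel, Dumitriu and Holtz [9, Section 2.3] observe that operations $u\mapsto u-c$ with well-chosen constants can make accurate evaluation possible. For a given number of constants, the choice can be automated.

**Corollary 13.** *Given $\varphi$, an arithmetic library $L$ and a number $s$, one can decide whether there are reals $c_1,\dots,c_s$ such that adding the operations $u\mapsto u-c_i$ to $L$ makes $\varphi$ realizable. If there are, algebraic ones exist and can be computed.*

*Proof.* Apply Theorem 2 with the $c_i$ as parameters of the library, and find an algebraic point in the resulting set if it is nonempty. ∎

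## 9 Skolem functions as terms in linear arithmetic

Lemma 10 also applies to linear theories with exact operations. Here we take Presburger arithmetic over the integers, so that subtraction is available.

**Theorem 14.** *Let $\mathfrak M$ be $(\mathbb Z,+,<,0,1)$ or $(\mathbb Q,+,<,0,1)$. Given a formula $\varphi(x,y)$ and a finite set $L$ of total functions definable in $\mathfrak M$ that contains $1,+,-$, one can decide whether there are finitely many tuples of $L$-terms $t_1,\dots,t_s$ such that*
$$\mathfrak M\models\forall x\,\Big(\exists y\,\varphi(x,y)\Rightarrow\bigvee_{i=1}^s\varphi(x,t_i(x))\Big).$$
*If so, such terms can be computed.*

In a positive instance, trying the terms in order, with guards $\varphi(x,t_i(x))$, gives a Skolem function.

*Proof.* As before, assume that $\varphi$ is total. For a model $N$ of the theory of $\mathfrak M$ and a subgroup $\Gamma\le N$, let $\xi$ be the first order statement:

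> If $\Gamma$ is closed under the operations of $L$, then every $x\in\Gamma^n$ has some $y\in\Gamma^m$ with $\varphi(x,y)$.

If the terms exist, $\xi$ holds for all $(N,\Gamma)$. If they do not, an $\aleph_1$-saturated $N$ contains a tuple $x$ at which no term works. Then $\xi$ fails for the subgroup $\Gamma$ of values of $L$-terms at $x$. Definable functions in both theories are piecewise affine with rational coefficients, so $\Gamma$ has rank at most $n+1$.

In the rational case, this $(N,\Gamma)$ is a pair, and $N$ is full by saturation. Conversely, every pair yields a model of the theory once a positive element is chosen to interpret $1$. Quantify universally over that element in $\xi$, and apply Lemma 10.

In the integer case, $\mathbb Z\subseteq\Gamma$. The group $N/\mathbb Z$ is nontrivial and divisible, and it is full by saturation. Take an $\aleph_1$-saturated elementary extension $(N^*,\Gamma^*,Z^*)$ of $(N,\Gamma,\mathbb Z)$. By (F4), $N^*=D\oplus Z^*$ for some $D$. Since $Z^*\subseteq\Gamma^*$, we also have $\Gamma^*=(\Gamma^*\cap D)\oplus Z^*$. Thus $(N,\Gamma)$ is elementarily equivalent to the lexicographic product of $(N/\mathbb Z,\Gamma/\mathbb Z)$ and $(\mathbb Z,\mathbb Z)$.

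Conversely, the lexicographic product of any pair with $(\mathbb Z,\mathbb Z)$ is a model of Presburger arithmetic with a subgroup. By (F5) and the decidability of Presburger arithmetic, we can translate $\xi$ into a sentence about the first factor. Lemma 10 applied to this sentence gives the answer.

In both cases, the terms can then be found by enumeration. ∎

## 10 Conclusion

Whether a real specification has a loop-free Skolem function is undecidable in exact arithmetic. Under adversarial relative rounding it is decidable, for every finite definable library containing $1,+,-,\times,\div$. Rounding prevents a program from relying on exact algebraic relations among its computed values. The remaining question concerns a subgroup of orders of magnitude, and its counterexamples can be found effectively.

We have given no complexity bound, and our procedure finds programs by enumeration. We also treat only a single block of outputs, each of which may depend on all the inputs. Natural next questions are to bound the size of the smallest program, to handle alternating blocks of inputs and outputs, and to decide realizability at a precision fixed in advance.

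## References

1. S. Akshay, A. R. Balasubramanian, S. Chakraborty, and G. Zetzsche. Presburger functional synthesis: complexity and tractable normal forms. arXiv:2508.07207, 2025.
2. S. Akshay, S. Chakraborty, R. Govind, and A. R. Joshi. Program synthesis for non-linear real arithmetic: going beyond realizability. arXiv:2605.24263, 2026.
3. J. Ax and S. Kochen. Diophantine problems over local fields I. *American Journal of Mathematics* 87, 1965.
4. J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.
5. B. Caulfield, M. N. Rabe, S. A. Seshia, and S. Tripakis. What's decidable about syntax-guided synthesis? arXiv:1510.08393, 2015.
6. S. Chakraborty and S. Akshay. On synthesizing computable Skolem functions for first order logic. *MFCS*, 2022.
7. G. Cherlin and M. A. Dickmann. Real closed rings II. Model theory. *Annals of Pure and Applied Logic* 25, 1983.
8. E. Darulova and V. Kuncak. Sound compilation of reals. *POPL*, 2014.
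9. J. Demmel, I. Dumitriu, and O. Holtz. Toward accurate polynomial evaluation in rounded arithmetic. arXiv:math/0508350, 2005.
10. J. Demmel, I. Dumitriu, O. Holtz, and P. Koev. Accurate and efficient expression evaluation and linear algebra. *Acta Numerica* 17, 2008.
11. J. Denef. The Diophantine problem for polynomial rings and fields of rational functions. *Transactions of the AMS* 242, 1978.
12. P. C. Eklof and E. R. Fisher. The elementary theory of abelian groups. *Annals of Mathematical Logic* 4, 1972.
13. S. Feferman and R. L. Vaught. The first order properties of products of algebraic systems. *Fundamenta Mathematicae* 47, 1959.
14. S. Gulwani, S. Jha, A. Tiwari, and R. Venkatesan. Synthesis of loop-free programs. *PLDI*, 2011.
15. Y. Gurevich. Elementary properties of ordered abelian groups. *Algebra i Logika* 3, 1964.
16. Q. Hu, J. Cyphert, L. D'Antoni, and T. Reps. Exact and approximate methods for proving unrealizability of syntax-guided synthesis problems. *PLDI*, 2020.
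17. J.-H. R. Jiang. Quantifier elimination via functional composition. *CAV*, 2009.
18. P. Panchekha, A. Sanchez-Stern, J. R. Wilcox, and Z. Tatlock. Automatically improving accuracy for floating point expressions. *PLDI*, 2015.
19. A. Robinson and E. Zakon. Elementary properties of ordered abelian groups. *Transactions of the AMS* 96, 1960.
20. W. Szmielew. Elementary properties of Abelian groups. *Fundamenta Mathematicae* 41, 1955.
21. A. Tarski. *A Decision Method for Elementary Algebra and Geometry*. University of California Press, 1951.
22. V. Weispfenning. Mixed real-integer linear quantifier elimination. *ISSAC*, 1999.
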